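# How Much Can Scheduling Accelerate Loopy Belief Propagation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a chain, a good ordering of messages makes belief propagation faster than its synchronous form by a factor that can be linear in the number of vertices. We ask how much of this advantage survives when every vertex has degree $d\ge3$. For models with contraction rate $e^{-1/\kappa}$, synchronous belief propagation reduces the error by a factor $\epsilon$ using $\kappa\log(1/\epsilon)$ updates per message. We show that the best achievable number, over all $d$-regular graphs and all schedules, is $\Theta(\sqrt\kappa\log(1/\epsilon))$. Reordering alone can therefore give a square-root acceleration, and no adaptive rule can give more. We also show that the speedup on any regular graph with $n$ vertices is $O(\log n)$, and that the best speedup of a round-robin schedule is an explicit constant between 8 and 12.

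## 1 INTRODUCTION

The cost of belief propagation (BP) depends on the order in which messages are sent, and much effort has gone into priority rules and tree-shaped updates. To judge how much remains to be gained, we need limits that hold for every schedule on graphs with many cycles.

[Gonzalez et al., 2009] showed that synchronous BP is wasteful on chains. If it needs $\tau$ iterations, their ResidualSplash algorithm saves a factor of order $\tau$ in work. On cyclic graphs their evidence is experimental. [Elidan et al., 2006] proved that the convergence guarantees for round-robin BP are at least as good as the synchronous ones. In coding theory, [Sharon et al., 2006] showed that serial schedules grow the computation tree twice as fast as flooding, and [Sharon et al., 2009] reached factors of up to 6 on regular codes with more general schedules, supported by lifted graphs. (Flooding alternates between the two sides of a bipartite graph, so it is already twice as efficient as synchronous BP.) For linear systems, square-root acceleration is classical, but it is obtained by changing the update rule [Young, 1954].

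All of these scheduling gains on branching regular graphs are constant factors. We know of no earlier result deciding whether the gain must be bounded, or limiting the gain of arbitrary adaptive schedules. We prove that it is unbounded and find its exact order in $\kappa$. For $d$-regular graphs with $d\geq3$, our contributions are:

- The best possible speedup of round-robin BP, which is $8(d-1)/(d-2)$ for even $d$ and $8d/(d-1)$ for odd $d$ (Theorem 3.1 and Corollary 5.5).
- An $O(\min\{\sqrt\kappa,\log n\})$ bound on the speedup of every schedule on every such graph, including Residual BP and ResidualSplash (Theorems 4.1 and 4.3).
- A family of graphs and a fixed schedule, Polling, with speedup $\Omega(\sqrt\kappa)$ (Theorem 5.3).

## 2 BELIEF PROPAGATION

Let $G$ be a connected simple $d$-regular graph on $n$ vertices, with $d\ge3$. Put $q=d-1$ and $M=dn$. Logarithms are natural, and implied constants are absolute unless stated otherwise. For a pairwise Markov random field (MRF) with positive potentials, an **update** sets

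$$m_{v\to w}(x_w)\propto\sum_{x_v}\psi_{v,w}(x_v,x_w)\,\psi_v(x_v)\prod_{u\in\Gamma_v\setminus w}m_{u\to v}(x_v),$$

where $\Gamma_v$ is the set of neighbors of $v$. Messages start uniform.

We identify the $M$ messages with directed edges and write $\bar e$ for the reverse of $e$. The $q$ messages in the product are the **inputs** of $v\to w$, and $\operatorname{avg}_{e\prec f}$ denotes an average over the inputs of $f$. A **schedule** is a finite sequence of messages, updated in that order.

A **walk** of length $j$ is a sequence of $j$ messages, each an input of the next. The uniform random walk, run forward or backward, is a doubly stochastic Markov chain. Since $d\ge3$, the input relation connects all $2d$ messages at a vertex. The chain is thus weakly connected, and therefore irreducible.

We measure errors in the projective metric

$$d_H(m,m')=\max\log(m/m')-\min\log(m/m').$$

It is subadditive over products. A positive matrix contracts it by the factor $\tanh(\Delta/4)$, where $\Delta$ is the largest logarithmic cross-ratio of its entries [Birkhoff, 1957]. Call the MRF **$\alpha$-contractive** if this factor is at most $\alpha/q$ on every edge, with $\alpha<1$. This is a standard type of convergence condition [Ihler et al., 2005, Mooij and Kappen, 2007]. It gives a unique fixed point $m^*$, and just after an update of $f$,

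$$d_H(m_f,m_f^*)\le\alpha\operatorname{avg}_{e\prec f}d_H(m_e,m_e^*).\tag{2.1}$$

A schedule is **$\epsilon$-accurate** if it brings the largest message error to at most $\epsilon$ times its initial value. Write

$$\kappa=1/\log(1/\alpha),\qquad\Phi=\log(1/\epsilon),\qquad\tau=\kappa\Phi,$$

and assume $\kappa\ge1$ and $\epsilon\le1/4$. Synchronous BP needs $\lceil\tau\rceil$ iterations in the worst case, so $\tau$ plays the role of $\tau_\epsilon$ in [Gonzalez et al., 2009].

That paper calls one vertex *aware* of another if messages have been sent in sequence along a path between them. On a branching graph, the error depends on how far awareness extends along a random path of the computation tree.

**Definition 2.1 (Depth).** *A schedule **contains** a walk if the walk is a subsequence of it. Run a random walk backward from $e$. The **depth** $L_e$ is the largest $j\geq0$ such that the schedule contains the last $j$ messages of this walk. Set $z_e=\mathbf E\,\alpha^{L_e}$.*

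Appending $f$ to a schedule makes $L_f$ one more than the depth of a random input, and changes no other depth. Hence $z$ starts at 1 and evolves by

$$z_f\leftarrow\alpha\operatorname{avg}_{e\prec f}z_e.\tag{2.2}$$

Each $z_f$ is nonincreasing in time, so $z_f\ge\alpha\operatorname{avg}_{e\prec f}z_e$ holds at all times.

Let $W=W(G,\alpha,\epsilon)$ be the least length of a schedule with $\max_ez_e\le\epsilon$. The **speedup** of a schedule of length $N$ with $\max_e z_e\le\epsilon$ is $M\tau/N$.

**Lemma 2.2 (Exact Cost).** *A schedule with $\max_ez_e\le\epsilon$ is $\epsilon$-accurate for every $\alpha$-contractive MRF on $G$. Conversely, there is a single $\alpha$-contractive Ising model on $G$ for which no schedule shorter than $W$ is $\epsilon$-accurate.*

*Proof of Lemma 2.2.* The first claim follows from (2.1) and (2.2).

For the second, take spins $\pm1$, coupling $J$ with $q\tanh J=\alpha$, and a field $b>0$. Messages are proportional to $\exp(\theta_ex)$, and an update sets

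$$\theta_f=F\Big(b+\sum_{e\prec f}\theta_e\Big),\qquad F(x)=\operatorname{artanh}(\tanh J\tanh x).$$

The function $F$ is increasing and concave on $[0,\infty)$. The fixed point is a constant $\theta^*\in(0,b/(1-\alpha)]$, and all $\theta_e$ stay in $[0,\theta^*]$. By concavity, an update leaves

$$\theta^*-\theta_f\ge\alpha_b\operatorname{avg}_{e\prec f}(\theta^*-\theta_e),\qquad\alpha_b=qF'(b+q\theta^*).$$

The relative error of $e$ is therefore at least $\mathbf E\,\alpha_b^{L_e}$. Only finitely many schedules are shorter than $W$, each has $\max_e z_e>\epsilon$, and $\alpha_b\to\alpha$ as $b\to0$. So a small enough $b$ defeats them all. □

Because the hard model is fixed, lower bounds on $W$ apply to adaptive rules, even those that know the fixed point. They also apply to parallel executions, listed in order of writes, since reading an older value can only increase the right side of (2.2). Thus $p$ processors need time at least $W/p$.

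## 3 ROUND-ROBIN BP

The simplest asynchronous schedules repeat one ordering of the $M$ messages a whole number of times. Each repetition is a **sweep**. There are $Mq$ pairs $e\prec f$, and we call such a pair **inverted** if $f$ precedes $e$ in the ordering.

**Theorem 3.1 (Round-Robin Limit).** *The speedup of a round-robin schedule is at most*

$$S_d=\frac{2dq}{\lfloor q^2/4\rfloor}.$$

*Proof of Theorem 3.1.* Let $\pi$ be the fraction of inverted pairs, and let $h_e^R=\mathbf E L_e$ after $R$ sweeps. Then $h_f^R$ is one plus an average over the inputs of $f$. An inverted input contributes $h_e^{R-1}$ and any other contributes $h_e^R$. Summing over $f$ gives

$$\sum_{e\prec f\text{ inverted}}(h_e^R-h_e^{R-1})=Mq.$$

Summing over sweeps, some $e$ has $h_e^R\le R/\pi$. Jensen's inequality gives $z_e\ge\alpha^{R/\pi}$, so the speedup is at most $1/\pi$.

Let $k_v$ count the edges at $v$ whose outgoing message precedes the incoming one. Then $\sum_vk_v=dn/2$. For any two such edges, the earlier of their outgoing messages precedes the incoming message of the other edge. This gives $\binom{k_v}2$ inverted pairs at $v$. By convexity over the integers,

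$$\pi Mq\ge\frac n2\left[\binom{\lceil d/2\rceil}2+\binom{\lfloor d/2\rfloor}2\right]=\frac n2\lfloor q^2/4\rfloor.\qquad\square$$

Thus $S_3=S_4=12$, $S_5=S_6=10$, and $S_d\to8$. Sweeping over vertices and sending all messages out of each gives $\pi=1/2$, the familiar factor of two.

## 4 LIMITS FOR ARBITRARY SCHEDULES

The count above fails for schedules that work repeatedly in one region while another waits, as ResidualSplash can. We give two bounds that make no assumption on the schedule.

### 4.1 THE SQUARE-ROOT LIMIT

If the messages entering a vertex improve in large jumps, they must often be far apart. A conservation law limits how often this can happen. It pairs each message with its reverse, in the spirit of the zero-drift argument of [Deroin et al., 2013] for symmetric random homeomorphisms of the line.

**Theorem 4.1 (Square-Root Lower Bound).** *For every $G$, $W=\Omega(M\sqrt\kappa\,\Phi)$.*

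*Proof of Theorem 4.1.* Take a schedule of length $N$ with $\max_ez_e\le\epsilon$. Put $\eta=1/\kappa$ and

$$\phi_e=\log\frac{1+\epsilon}{z_e+\epsilon},\qquad\mu_f=\operatorname{avg}_{e\prec f}\phi_e,\qquad\gamma_f=\log\operatorname{avg}_{e\prec f}\exp(\mu_f-\phi_e).$$

Each $\phi_e$ rises from 0 to a final value in $[\Phi/2,2\Phi]$. Since $z_f+\epsilon\ge\alpha\operatorname{avg}_{e\prec f}(z_e+\epsilon)$, at all times

$$\mu_f-\phi_f+\eta\ge\gamma_f\ge0.\tag{4.1}$$

*The conservation law.* Define

$$\Psi=\frac12\sum_f\phi_{\bar f}(\mu_f-\phi_f)=\frac1q\sum_v\sum_{\{u,w\}\subseteq\Gamma_v}\phi_{u\to v}\phi_{w\to v}-\sum_{\{e,\bar e\}}\phi_e\phi_{\bar e},$$

where $u\neq w$ in the inner sum. An update that raises $\phi_e$ by $s$ changes $\Psi$ by exactly $s(\mu_{\bar e}-\phi_{\bar e})$.

The nonnegative numbers $\mu_f-\phi_f+\eta$ sum to $\eta M$. Hence the final value of $\Psi$ is at most $\eta M\Phi-\frac\eta2\sum_e\phi_e^{\rm final}$. By (4.1),

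$$\sum_{\text{updates}}s\,\gamma_{\bar e}\le\Psi^{\rm final}+\eta\sum_e\phi_e^{\rm final}\le2\eta M\Phi.\tag{4.2}$$

If $e$ enters $v$, then $\gamma_{\bar e}$ measures the spread of the other $q$ messages entering $v$. Suppose these include $j$ disjoint pairs whose $\phi$-values differ by at least $\rho$. In the definition of $\gamma_{\bar e}$, replace the two terms of each pair by their average and apply the arithmetic-geometric mean inequality. This gives

$$\gamma_{\bar e}\ge\frac{2j}q\log\cosh(\rho/2).\tag{4.3}$$

*Counting updates.* Choose $\rho>0$ with $\log\cosh(\rho/2)=112\eta$. Then $\rho=O(\sqrt\eta)$, and it suffices to show $N\ge M\Phi/(24\rho)$. If $\rho>\Phi/2$, this follows from $N\ge M$. Otherwise, place at least $\Phi/(4\rho)$ disjoint open bands of width $\rho$ in $[0,\Phi/2]$.

An update of $e$ *lands* in a band if the new value of $\phi_e$ lies in it. Call a pair (vertex $v$, band) *sparse* if fewer than $d/3$ updates of messages entering $v$ land in the band.

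For a sparse pair, $k>2d/3$ of the messages entering $v$ cross the entire band in one jump. When the $i$th of them crosses, $i-1$ are above the band and $k-i$ are below it. So (4.3) applies with $j=\min(i-1,k-i)$. Since $k\ge3$ and $k-1\ge2q/3$,

$$\sum_{i=1}^k\min(i-1,k-i)=\left\lfloor\frac{(k-1)^2}4\right\rfloor\ge\frac{k(k-1)}6\ge\frac{2dq}{27}.$$

The portions of these jumps lying inside the band therefore contribute at least

$$\rho\cdot\frac2q\cdot112\eta\cdot\frac{2dq}{27}\ge16d\rho\eta$$

to (4.2). Different pairs use disjoint portions, so at most $n\Phi/(8\rho)$ pairs are sparse. At least $n\Phi/(8\rho)$ pairs remain, and each accounts for at least $d/3$ updates of its own. □

### 4.2 THE LOGARITHMIC LIMIT

If a short schedule contains many walks, then many of them must merge into the same update. We show that two merging walks often overlap in time during their last $O(\log N)$ steps. Such overlaps are scarce, because two signals traveling along a path in opposite directions can pass each other only once.

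**Lemma 4.2 (Containing Half of the Walks).** *There is a constant $C_0$ with the following property. Suppose a schedule of length $N$ contains at least half of the walks of length $\ell$, where $\ell\ge C_0\Lambda^2$ and $\Lambda=\log(N+1)$. Then $N=\Omega(M\ell/\Lambda)$.*

*Proof of Lemma 4.2.* Embed each contained walk greedily, matching each message to its earliest available position in the schedule. We call these positions *times*.

Give a walk $X$ of length $i$ the weight $w(X)=(\beta/q)^{i-1}$, where $\beta=1-1/\ell$. At least half of the walks of each length $i\le\ell$ are contained. The total weight $Z$ of contained walks is therefore at least $M\ell/4$. Let $s(y)$ be the weight of those that end at time $y$.

Set $\lambda=Z/(4N)$. We must show $\lambda=O(\Lambda)$, and we may assume $\lambda\ge1$.

Draw a contained walk $X$ with probability $w(X)/Z$. Let $Y_j$ be its time $j$ steps before the end, with $Y_j=0$ if its length is at most $j$. Whether one time can follow another in a greedy embedding depends only on those two times. So each possible sequence with $y_j\ne0$ satisfies

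$$\mathbf P(Y_0=y_0,\dots,Y_j=y_j)=(\beta/q)^js(y_j)/Z.$$

It follows that $(Y_j)$ is a time-homogeneous Markov chain absorbed at 0, and that

$$\mathbf P(Y_r=y)\le\mathbf P(Y_0=y)\quad(y\ne0),\qquad\mathbf P(Y_r=0)\le\frac{Mr}Z\le\frac{4r}\ell.\tag{4.4}$$

Let $X'$, with times $Y'_j$, be a copy of $X$ that is conditionally independent given $Y_0$.

*Step 1: the two walks merge near their end.* Let $E_r$ be the event that $s(Y_0)\ge\lambda$ and that $X=AQ$ and $X'=A'Q$, where $Q$ has length $r$ and the walks $A,A'$ are nonempty and end in different messages. This event is determined by $U=(Y_0,\dots,Y_r)$ and its copy $U'$.

Put $r_0=\lceil\log_2(16\ell)\rceil$. There are three ways for all of $E_1,\dots,E_{r_0}$ to fail.

- We may have $s(Y_0)<\lambda$. This has probability at most $1/4$.
- One of the walks may have length at most $r_0$. This has probability at most $8r_0/\ell\le1/16$ when $C_0$ is large.
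- We may have $s(Y_0)\ge\lambda$ and a common suffix of length $r_0+1$. The walks with a given such suffix weigh at most $\ell q^{-r_0}\le1/16$, so this has probability at most $1/16$.

Hence $\sum_{r\le r_0}\mathbf P(E_r)\ge1/2$.

*Step 2: merging walks overlap in time.* Let $g(k)=H(Y_k\mid Y_0)\le\Lambda$, where $H$ denotes entropy. For $k\ge r$, the Markov property and (4.4) give

$$I(Y_k;U\mid Y_0)=g(k)-H(Y_k\mid Y_r)\le g(k)-g(k-r)+4r\Lambda/\ell.$$

Sum over $k=r,2r,\dots,J_rr$, where $J_r=\lceil10^4r^4\Lambda\rceil$. For some $k_r\in[r,J_rr]$ the mutual information $I_r$ is at most $\Lambda/J_r+4r\Lambda/\ell$. For large $C_0$,

$$\sum_{r\le r_0}\sqrt{I_r}\le\sum_{r\ge1}\frac1{100r^2}+2r_0^{3/2}(C_0\ell)^{-1/4}\le\frac18.$$

On $E_r$ we have $Y_r\ne Y'_r$. Let $F_r\subseteq E_r$ be the event that the copy with the larger value of $Y_r$ has a value of $Y_{k_r}$ no larger than that of the other copy.

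If $Y_{k_r}$ and $Y'_{k_r}$ were resampled independently given $Y_0$, symmetry would give $F_r$ probability at least $\mathbf P(E_r)/2$. The true joint law of $(U,Y_{k_r},U',Y'_{k_r})$ has relative entropy $2I_r$ with respect to the resampled law. Pinsker's inequality gives

$$\sum_{r\le r_0}\mathbf P(F_r)\ge\frac14-\sum_{r\le r_0}\sqrt{I_r}\ge\frac18.\tag{4.5}$$

*Step 3: overlaps are scarce.* Fix $r$ and write $k=k_r$. At the cost of a factor of two, assume that $A'$ ends later than $A$. On $F_r$ we then have

$$Y'_{r+k}\le Y_r<Y'_r.\tag{4.6}$$

The walks $A$ and $A'$ enter the same vertex along different edges. So $A$ followed by the reverse of $A'$ is a walk $P=(e_1,\dots,e_j)$.

Fix $P$. Let $t_i$ be the end time of $(e_1,\dots,e_i)$ and $u_i$ the end time of $(\bar e_j,\dots,\bar e_i)$. Use the value $\infty$ for walks that are not contained, and put $u_i=0$ for $i>j$. Then $t_i$ is nondecreasing and $u_i$ is nonincreasing. If $A$ has length $i$, (4.6) reads

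$$u_{i+k+1}\le t_i<u_{i+1}.$$

At most $k$ indices satisfy this, since two of them with $i'\ge i+k$ would give

$$t_{i'}<u_{i'+1}\le u_{i+k+1}\le t_i\le t_{i'}.$$

There are $Mq^{j-1}$ walks $P$ of length $j$, and every split of one has $w(A)w(A')=(\beta/q)^{j-2}$. The pairs satisfying (4.6) thus have total weight at most $kMq\ell$.

There are at most $q^r$ suffixes $Q$, and appending one multiplies the weight of a pair by at most $q^{-2r}$. The pair $(X,X')$ has probability $w(X)w(X')/(Zs(Y_0))$. Therefore

$$\mathbf P(F_r)\le\frac{2q^{-r}k_rMq\ell}{Z\lambda}\le\frac{16\cdot2^{-r}rJ_r}\lambda.$$

The sum over $r$ is $O(\Lambda/\lambda)$, so (4.5) gives $\lambda=O(\Lambda)$. □

**Theorem 4.3 (Logarithmic Lower Bound).** *For every $G$, $W=\Omega(M\tau/\log n)$.*

*Proof of Theorem 4.3.* Take an optimal schedule, of length $N=W$, and put $\ell=\lceil\tau/2\rceil$. Since $\lceil\tau\rceil$ sweeps suffice, $N\le2M\ell$. Markov's inequality gives $\mathbf P(L_e<\tau/2)\le\sqrt\epsilon\le1/2$, so at least half of the walks of length $\ell$ are contained.

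Let $\ell_0=C_1M^4$ for a large integer constant $C_1$. Suppose first that $\ell\le32\ell_0$, so that $\Lambda=O(\log n)$. If $\ell\ge C_0\Lambda^2$, apply Lemma 4.2. If not, Theorem 4.1 gives $N=\Omega(M\sqrt\tau)=\Omega(M\tau/\Lambda)$.

Now suppose $\ell>32\ell_0$. Cut the schedule into $B=\lfloor\ell/(16\ell_0)\rfloor$ blocks of length at most $\lceil N/B\rceil$. We claim that, for some block and some message $e$, the block contains a random walk of length $\ell_0$ started at $e$ with probability at least $3/4$.

Assume otherwise, and greedily embed a random walk from a uniform start. By the Markov property at the first message not matched in earlier blocks, a block matches at least $j\ell_0$ messages with probability at most $(3/4)^j$. The expected number matched overall is then at most $4\ell_0B\le\ell/4$. But it is at least $\ell/2$, which proves the claim.

The random walk has mean return time $M$ to each message. So if $f\prec f'$, the mean time to reach $f$ from $f'$ is at most $qM$. By irreducibility, the mean position of the first occurrence of $e$ is at most $M^3$ from any start.

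Prepend $4M^3$ sweeps to the chosen block. With probability at least $3/4$, a random walk reaches $e$ early enough for its preceding messages to fit in these sweeps. The new schedule therefore contains at least $9/16$ of the walks of length $\ell_0$. Its length is at most $\lceil N/B\rceil+4M^4=O(M\ell_0)$, so for large $C_1$ Lemma 4.2 gives

$$\lceil N/B\rceil+4M^4=\Omega\big(M\ell_0/\log(M\ell_0)\big).$$

For large $C_1$, the quantity $4M^4+1$ is at most half of this lower bound. Multiplying by $B$ finishes the proof. □

## 5 THE POLLING ALGORITHM

We now attain the bound of Theorem 4.1. In our schedule each vertex *polls* its neighbors in rotation: it sends to one neighbor, receives that neighbor's reply, and moves to the next. The two ends of an edge disagree about which message is the reply.

Along a random walk, the number of the polling round then has no drift. Under synchronous BP, a backward walk uses up $K$ rounds in $K$ steps. Under polling it takes about $K^2$ steps.

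The difficulty is to fit the local rotations into one global order. We do this using random times whose subsequences are nearly indistinguishable. The next lemma and its construction are due to [Gravin et al., 2023, Lemma 2.4]. We include a proof in the form we need.

**Lemma 5.1 (Indistinguishable Times).** *For $r\le\ell$ and $\delta>0$ there are random positive integers $T_1<\dots<T_\ell$ such that any two subsequences of length $r$ have laws within total variation $\delta$. They are functions of a uniform element of a finite set $\mathcal S$ with $\log^*|\mathcal S|=O(r+\log^*(\ell/\delta))$.*

*Proof of Lemma 5.1.* Fix an integer $B\ge2$. We obtain distance $4r^2/B$ by induction on $r$, starting from $T_i=i$ when $r=0$.

Let $T'$ work for $r-1$, with values at most $R$. Given $T'$, draw independent uniform variables $U\in\{1,\dots,B^{R+1}\}$ and $V_j\in\{1,\dots,B^{T'_j}\}$. Put $T_i=U+V_1+\dots+V_i$.

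Fix $i_1<\dots<i_r$. Condition on $T'$ and on all $V_j$ except $V_{i_2},\dots,V_{i_r}$. The vector

$$(T_{i_1},\ T_{i_2}-T_{i_1},\ \dots,\ T_{i_r}-T_{i_{r-1}})$$

is then a translate of $(U,V_{i_2},\dots,V_{i_r})$, with each coordinate shifted by at most $2/B$ of its range. The two laws are therefore within $2r/B$.

The law of the second vector is obtained from that of $(T'_{i_2},\dots,T'_{i_r})$ by a fixed Markov kernel. So the distance between two subsequences grows by at most $4r/B$ at this step.

All new variables can be generated from $\ell+1$ uniform elements of $\{1,\dots,B^{R+1}\}$, and the new values are at most $2B^{R+1}$. Taking $B\geq4r^2/\delta$ of that order gives the size bound. □

A **pattern** has $r$ symbols for each of $d$ *ports*, and each symbol is directed left to right or right to left. It also has two linear orders on all $dr$ symbols, the *left* and *right* orders, which agree on the symbols of each single port.

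**Lemma 5.2 (Realizing a Pattern).** *For every pattern and $\delta>0$, there are a connected simple $d$-regular bipartite graph, with one edge of each port at every vertex, and a schedule with the following properties. At most a fraction $\delta$ of the edges are marked **defective**. Every other edge has one update for each symbol of its port. These updates occur in the left order at each left vertex and in the right order at each right vertex. Moreover, $\log^*n=O(r+\log^*(dr/\delta))$.*

*Proof of Lemma 5.2.* Apply Lemma 5.1 with $\ell=dr$. Let each side of the graph be a copy of $\mathcal S\times\mathbb Z_d$. A vertex $(\omega,x)$ assigns the time $T_j(\omega)$ to the $j$th symbol in the order of its side.

For a port $i$, the $r$ times assigned on the left and those assigned on the right have laws within $\delta$. So there is a permutation $\chi_i$ of $\mathcal S$ such that, for all but a fraction $\delta$ of the elements $\omega$, the left times of $\omega$ on port $i$ equal the right times of $\chi_i(\omega)$.

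Join the left vertex $(\omega,x)$ to the right vertex $(\chi_i(\omega),x+i)$ by an edge of port $i$. The second coordinate makes the graph simple. Mark an edge defective if its endpoints assign different times.

The two orders agree on each port, so every symbol on a nondefective edge gets the same time from both endpoints. Sort these updates by time, breaking ties arbitrarily. Finally, keep a component whose fraction of defective edges is at most $\delta$. □

Put $k=\lceil2\kappa\rceil$ and $K=2\lceil\sqrt k\rceil+4$. The **polling pattern** has symbols $\mathsf a_c$ (left to right) and $\mathsf b_c$ (right to left) for $1\le c\le dK$, both on port $c\bmod d$. Its orders are

$$\begin{aligned}\text{left:}\quad&\mathsf a_1\mathsf b_1\ \ \mathsf a_2\mathsf b_2\ \cdots\ \mathsf a_{dK}\mathsf b_{dK},\\ \text{right:}\quad&\mathsf a_1\cdots\mathsf a_d\ \ \mathsf b_1\mathsf a_{d+1}\ \ \mathsf b_2\mathsf a_{d+2}\ \cdots\ \mathsf b_{dK-d}\mathsf a_{dK}\ \ \mathsf b_{dK-d+1}\cdots\mathsf b_{dK}.\end{aligned}$$

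On port $i$, both restrict to $\mathsf a_i\mathsf b_i\mathsf a_{i+d}\mathsf b_{i+d}\cdots$. Let $G_{d,\kappa}$ be the graph given by Lemma 5.2 with $\delta=1/(kd^{2k})$.

Call a message **exposed** if some walk of length $k$ ending in it uses a defective edge. Let $\mathcal R$ be the set of all messages on walks of length $k$ that end in exposed messages. Then $|\mathcal R|\le\delta Md^{2k}=M/k$.

> **Algorithm 1: Polling**
>
> Repeat $\lceil\Phi\rceil$ times:
> 1. Run the schedule of Lemma 5.2 for the polling pattern.
> 2. Sweep $k$ times over the messages in $\mathcal R$.

**Theorem 5.3 (Square-Root Acceleration).** *On $G_{d,\kappa}$, Polling achieves $\max_ez_e\le\epsilon$ with at most*

$$M(3\sqrt\kappa+8)\lceil\Phi\rceil$$

*updates. It is thus $\epsilon$-accurate for every $\alpha$-contractive MRF on this graph.*

*Proof of Theorem 5.3.* One repetition has at most $M(K+1)\le M(3\sqrt\kappa+8)$ updates. Since (2.2) is linear and monotone, it suffices to show that one repetition gives $z_e\le\exp(-1)$ for every $e$.

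If $e$ is exposed, Line 2 contains every walk of length $k$ ending in $e$. Hence $z_e\le\alpha^k\le\exp(-2)$.

Otherwise, no such walk meets a defect, and we embed it in Line 1 working backward. For $1\le\xi\le q$, whenever the indices are in range:

- at a left vertex, $\mathsf b_{c-\xi}$ precedes $\mathsf a_c$;
- at a right vertex, $\mathsf a_{c+\xi}$ precedes $\mathsf b_c$.

In each case the $q$ values of $\xi$ correspond exactly to the $q$ inputs of the outgoing message.

Start from an update of $e$ whose index $c_0$ is within $d/2$ of $dK/2$. Along a random backward walk, the two rules produce the indices

$$c_j=c_0\pm(\xi_1-\xi_2+\xi_3-\cdots+(-1)^{j+1}\xi_j),$$

where the $\xi_i$ are independent and uniform on $\{1,\dots,q\}$. They have mean $d/2$ and variance less than $d^2/12$. By Kolmogorov's maximal inequality, with probability at least $11/12$,

$$|c_j-dK/2|\le d\sqrt k+d\qquad\text{for all }j<k.$$

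All these indices then lie in $[1,dK]$, so $L_e\ge k$. Therefore $z_e\le\frac1{12}+\exp(-2)<\exp(-1)$. □

**Corollary 5.4 (Optimality).** *For every $d\ge3$, the infimum of $W/M$ over $d$-regular graphs is $\Theta(\sqrt\kappa\log(1/\epsilon))$. For fixed $d$, speedups of order at least $\log^*n$ occur on infinitely many graphs.*

*Proof.* The first claim combines Theorems 4.1 and 5.3. For the second, Polling has speedup at least $\sqrt\kappa/22$, while Lemma 5.2 gives $\log^*n=O(\sqrt\kappa)$ for fixed $d$. By Theorem 4.3, $n\to\infty$ as $\kappa\to\infty$. □

Extra updates never decrease depth. So the same acceleration is available, up to a factor $d$, to schedules made of the `SendMessages` operations of [Gonzalez et al., 2009], which update all messages leaving a vertex.

Lemma 5.2 also shows that Theorem 3.1 is exact. Building a graph to suit a fixed ordering is an idea of [Sharon et al., 2009], and the following examples may overlap with theirs.

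**Corollary 5.5 (Round-Robin Optimality).** *For each $d\geq3$ and $\epsilon$, the supremum of the round-robin speedup over $G$ and $\alpha$ equals $S_d$.*

*Proof.* Use two symbols $\mathsf a_i,\mathsf b_i$ per port, and let $I$ be a set of $\lceil d/2\rceil$ ports.

- The left order lists $\mathsf b_i$ for $i\notin I$, then the pairs $\mathsf a_i\mathsf b_i$ for $i\in I$, then $\mathsf a_i$ for $i\notin I$.
- The right order lists $\mathsf a_i$ for $i\in I$, then the pairs $\mathsf b_i\mathsf a_i$ for $i\notin I$, then $\mathsf b_i$ for $i\in I$.

These orders have $\binom{\lceil d/2\rceil}2$ and $\binom{\lfloor d/2\rfloor}2$ inverted pairs respectively. Apply Lemma 5.2 and put the defective messages last. The resulting ordering has inverted fraction $\pi\le1/S_d+2\delta$.

A walk with fewer than $R$ inverted consecutive pairs is contained in $R$ sweeps. Fix the graph, take $R=\lceil(1+2\delta)\pi\tau\rceil$, and let $\alpha\to1$. By the ergodic theorem for the backward walk, $L_e\ge(1+\delta)\tau$ with probability tending to one. Thus $z_e\le\epsilon^{1+\delta}+o(1)<\epsilon$ for every $e$. Letting $\delta\to0$ gives the claim. □

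## 6 CONCLUSION

We determined how much scheduling can accelerate contractive BP on regular graphs of degree at least three. A repeated ordering gains at most the sharp constant $S_d\le12$. General schedules can reduce $\kappa$ to $\sqrt\kappa$, and no further. The gain is also always $O(\log n)$, so the polynomial advantage of ResidualSplash on chains has no worst-case counterpart on these graphs. Particular models, such as those whose strong potentials form chains, can still gain more.

The graphs on which Polling is optimal are specially built and of tower size, so they mark the limit of scheduling and do not give a practical method. Our bounds are tight in $\kappa$ and $\epsilon$ but not in $n$: for fixed degree, the largest speedup on graphs with at most $n$ vertices lies between order $\log^*n$ and order $\log n$. We leave this gap open.

## References

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

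B. Deroin, V. Kleptsyn, A. Navas, and K. Parwani. Symmetric random walks on Homeo$^+(\mathbb R)$. *Annals of Probability*, 41(3B):2066–2089, 2013.

G. Elidan, I. McGraw, and D. Koller. Residual belief propagation: Informed scheduling for asynchronous message passing. In *UAI*, 2006.

J. E. Gonzalez, Y. Low, and C. Guestrin. Residual Splash for optimally parallelizing belief propagation. In *AISTATS*, 2009.

N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. In *FOCS*, 2023. arXiv:2204.01418.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: Convergence and effects of message errors. *Journal of Machine Learning Research*, 6:905–936, 2005.

J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53(12):4422–4437, 2007.

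E. Sharon, S. Litsyn, and J. Goldberger. Convergence analysis of serial message-passing schedules for LDPC decoding. In *4th International Symposium on Turbo Codes and Related Topics*, 2006.

E. Sharon, N. Presman, and S. Litsyn. Convergence analysis of generalized serial message-passing schedules. *IEEE Journal on Selected Areas in Communications*, 27(6), 2009.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.
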